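# Individual Rationality in Constrained Hedonic Games: Pathwidth and Circles of Friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider friend-oriented hedonic games in which every coalition has its own lower and upper size bound, and the number of coalitions is part of the input. We ask whether it matters that friendships are returned when the relationship graph has bounded pathwidth. It does, and the relevant quantity is the length of the longest induced directed cycle of friendships.

If the pathwidth is at most $p$ and these cycles have length at most $\ell$, then the existence of an individually rational partition of $n$ agents can be decided in time $n^{O(p^4)}\cdot\ell^{O(p\log\ell)}$. For fixed $p$, this is polynomial for mutual friendships, for acyclic friendships, and for capacitated graph coloring. The dependence on $\ell$ is nearly optimal: under the Exponential Time Hypothesis (ETH), time $n^{O(1)}\cdot\ell^{o(\log\ell/\log\log\ell)}$ is impossible even for pathwidth five, with at most two friends and two enemies per agent.

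## 1 Introduction

A school is planning an excursion and has hired whatever vehicles it could find: a double-decker, two coaches, several minibuses, and some cars. Each vehicle has a capacity and a minimum load. A pupil will put up with disliked classmates as long as at least one friend is on board. Friendship need not be returned, however. Ann may count on Ben, Ben on Cleo, and Cleo on Ann. If all three ride with someone they dislike, moving any one of them can upset another.

This is a *friend-oriented hedonic game* [2, 3] with size constraints, and the pupils' demand is *individual rationality* (IR). Schierreich and Schlotter [1] mapped the complexity of finding such partitions. They solve the general problem in polynomial time when both the treewidth of the relationship graph and the number of coalitions are bounded. They also show that symmetry of the relations helps under several restrictions on enemies. For width parameters, in contrast, none of their results distinguishes symmetric from asymmetric games. This is to be expected, since a dynamic program handles a one-sided friendship as easily as a mutual one.

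We ask whether that remains so when the number of coalitions is unbounded.

> *On relationship graphs of bounded width, does it matter whether friendships are returned? If so, which one-sided friendships are to blame?*

### 1.1 Our Contribution

We answer both questions for pathwidth. Call a set of agents a *circle* if it induces exactly a directed cycle in the friendship graph. Two mutual friends form a circle of length two, and in a longer circle every friendship is one-sided. Table 1 shows how the length of circles governs the complexity.

| Longest circle | Complexity for fixed pathwidth $p$ | Reference |
|---|---|---|
| at most $2$ (e.g., mutual or acyclic friendships) | polynomial | Corollary 1 |
| at most $2^{O(\sqrt{\log n})}$ | polynomial | Corollary 2 |
| at most $2^{(\log n)^{1/2+\varepsilon}}$ | not polynomial under ETH, for $p\ge6$ | Corollary 2 |
| unrestricted | time $n^{O(\log n)}$; under ETH not $n^{o(\log n/\log\log n)}$, for $p\ge5$ | Theorems 2, 3 |

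*Table 1. Deciding whether an IR partition exists, with arbitrary size bounds and arbitrarily many coalitions. Enmities may be one-sided in every row.*

The algorithm rests on a structure theorem. When pathwidth and circle length are bounded, every IR partition can be rearranged, without changing any size, so that all but a bounded number of its coalitions are cut from a bounded number of independent sets. Long circles defeat this rearrangement, because they can stop a large coalition from giving away a few members.

### 1.2 Related Work

The closest results are the algorithms of Schierreich and Schlotter [1] and, for additively separable games with binary valuations, of Fioravantes *et al.* [4]. For general size bounds, both have the number of coalitions in the exponent. Our algorithm applies the dynamic program of [1] after removing this dependence.

Without friendships, the problem is graph coloring with size bounds. Bodlaender and Fomin [5] solved the balanced case on graphs of bounded treewidth, using a theorem of Kostochka, Nakprasit, and Pemmaraju [6]. Bentz [7] asked about *capacitated coloring* on such graphs, where each of arbitrarily many colors has its own capacity. Corollary 1 settles the bounded-pathwidth case. The exponent must depend on the pathwidth unless FPT = W[1], since equitable coloring of interval graphs is W[1]-hard with respect to their width [8].

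We borrow several ideas. Lemma 3 is a variant of the theorem of [6], proved with an exchange argument in the style of Sauer and Spencer [9]. Treating high-degree vertices separately follows [5]. Our rearrangement was suggested by the fact that First-Fit uses boundedly many colors on graphs of bounded pathwidth [10]. The lower bound passes through a packing problem of Hanaka *et al.* [11], who also use one gadget per pair of bins. To make it quantitative, we embed a formula into a small network, following Marx [12], and use the routing idea of Valiant and Brebner [13].

## 2 Preliminaries

There are $n\ge2$ agents. Each has a set of *friends* and a disjoint set of *enemies* among the other agents. The *friendship graph* has an arc from each agent to each of their friends. The *relationship graph* $G$ is taken to be undirected: two agents are adjacent if one is a friend or an enemy of the other.

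Under friend-oriented preferences, a set $C$ is *IR* if every member of $C$ with an enemy in $C$ also has a friend in $C$ [1]. Thus $C$ is IR if and only if every component of $G[C]$ is IR. In particular, independent sets are IR. Under enemy-oriented preferences, $C$ is IR if no member has an enemy in $C$. Deleting all friendships reduces this case to the friend-oriented one.

In IR-FO-SCC, we are given a friend-oriented game and bounds $\mathrm{lb}(j),\mathrm{ub}(j)$ for $j\in[k]$. We ask for a partition $(\pi_1,\dots,\pi_k)$ of the agents into IR coalitions with $\mathrm{lb}(j)\le|\pi_j|\le\mathrm{ub}(j)$. The problem IR-FO-FSC is the case $\mathrm{lb}=\mathrm{ub}$.

A *path decomposition* of width at most $p$ is a sequence of bags of at most $p+1$ vertices each, such that every edge lies in a bag and every vertex occupies a non-empty interval of bags. A graph of pathwidth at most $p$ is $p$-degenerate. Consequently, each of its $N$-vertex subgraphs has at most $pN$ edges and an independent set of size at least $N/(p+1)$. Logarithms are to base two.

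## 3 Short Circles of Friends

Throughout this section, $G$ has pathwidth at most $p\ge1$, and every circle has at most $\ell$ agents, where $2\le\ell\le n$.

### 3.1 Removing and Placing Agents

Our first lemma is the only place where the bound on circles is used.

**Lemma 1.** *Every non-empty IR set $C$ has a non-empty subset of at most $\ell$ agents whose removal leaves an IR set.*

*Proof.* Suppose that no single agent can be removed. Then for every $v\in C$, some agent $u(v)\in C\setminus\{v\}$ has an enemy but no friend in $C\setminus\{v\}$. As $C$ is IR, $v$ is the unique friend of $u(v)$ in $C$. Hence $u$ is injective, and therefore bijective. The friendship graph on $C$ is thus a disjoint union of circles. If we remove one of them, every remaining agent keeps a friend. ∎

Given a partition $\pi$, call the components of the graphs $G[\pi_j]$ its *units*. Two distinct units are *adjacent* if an edge of $G$ joins them. The next lemma applies the familiar layering of intervals by nesting depth.

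**Lemma 2.** *The units can be assigned layers in $[p+1]$ so that each unit $U$ is adjacent to at most $2p$ units whose layer is at least that of $U$.*

*Proof.* Since a unit $U$ is connected, the bags meeting it form an interval $I(U)$. Each bag meets at most $p+1$ units. Let the layer of $U$ be the largest $r$ for which there is a chain $I(U_1)\subsetneq\dots\subsetneq I(U_r)=I(U)$. Then $r\le p+1$.

Let $U'$ be adjacent to $U$ and have at least the same layer. Then $I(U')$ meets $I(U)$ but is not properly contained in it. Hence it contains an end bag of $I(U)$. Each end bag meets at most $p$ units other than $U$. ∎

The third lemma distributes agents over many classes of prescribed sizes.

**Lemma 3.** *Let $F$ be a $p$-degenerate graph with $N$ vertices and maximum degree at most $N/8$. Prescribe class sizes that sum to $N$ and are each at most $N/(64p)$. Suppose that each vertex is barred from at most $3p$ classes, and each class bars at most $N/8$ vertices. Then $F$ has a partition into independent classes of the prescribed sizes in which no class contains a vertex it bars.*

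*Proof.* Call a vertex *heavy* if its degree exceeds $8p$, and *light* otherwise. The degrees sum to at most $2pN$, so at most $N/4$ vertices are heavy.

Place the heavy vertices in an order in which each has at most $p$ earlier neighbors. When placing $v$, avoid the classes that contain a neighbor of $v$, bar $v$, or already have degree sum above $N/8$. These are at most $p+3p+16p$ classes, of total prescribed size at most $20N/64$. The full classes have total size at most $N/4$, so some class can take $v$. At the end, each class has degree sum at most $N/4$.

Now fill the remaining places with the light vertices so as to minimize the number of *defects*. A defect is an edge inside a class, or a vertex in a class that bars it. Every class now has degree sum at most $N/4+8p\cdot N/(64p)=24N/64$.

If there is a defect, it involves a light vertex $v$, say in class $Y$. Exclude the following vertices:

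- the heavy ones, at most $16N/64$;
- those in the at most $11p$ classes that bar $v$ or contain a neighbor of $v$, at most $11N/64$;
- those barred from $Y$, at most $8N/64$;
- those with a neighbor in $Y$, at most $24N/64$.

At most $59N/64$ vertices are excluded, including all of $Y$. Swap $v$ with a vertex that is not excluded. Neither vertex is then involved in a defect, which contradicts minimality. ∎

### 3.2 Few Coalitions Matter

We now prove the structure theorem. The difficult case is a long sequence of coalitions whose sizes decrease geometrically. There we let larger coalitions absorb the members of much smaller ones, one layer at a time. In exchange, the smaller coalitions receive agents who have no neighbors in them.

**Theorem 1.** *Let $G$ have pathwidth at most $p$, and let every circle have at most $\ell$ agents. For every IR partition $\pi$, there is an IR partition $\pi'$ with $|\pi'_j|=|\pi_j|$ for all $j$, whose non-empty coalitions consist of*

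1. *$O(p^4)$ coalitions of arbitrary size,*
2. *$O(p\log\ell)$ coalitions of size less than $\ell$, and*
3. *$O(p)$ families of coalitions, where the union of each family is independent in $G$.*

We call the unions in item 3 *blocks*.

*Proof.* Fix the units of $\pi$ and their layers from Lemma 2. Each agent inherits the layer of their unit. List the non-empty coalitions as $C_1,C_2,\dots$ by non-increasing size, and put $N_j=\sum_{i\ge j}|C_i|$.

Let $j^*$ be the first index with $N_{j^*}\ge128p\,|C_{j^*}|$. Call the coalitions before $C_{j^*}$ *steep* and the others *flat*. If there is no such index, all coalitions are steep.

**Flat coalitions.** Put $N=N_{j^*}$. In the graph induced by the flat coalitions, at most $32p$ agents have degree above $N/16$. Keep their coalitions under item 1. These contain at most $32p\cdot N/(128p)=N/4$ agents.

The other flat coalitions contain $N'\ge N/2$ agents. They induce a graph of maximum degree at most $N'/8$, and each has size at most $N'/(64p)$. Start with one family per coalition, and merge two families whenever their total size is at most $N'/(64p)$. In the end, all families but at most one have size above $N'/(128p)$, so at most $128p+1$ remain.

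Lemma 3, with no vertex barred, partitions the $N'$ agents into independent sets with the sizes of these families. Cut each such block into coalitions of the original sizes.

**Batches.** For a steep coalition $C_j$ we have

$$N_j<128p\,|C_j|\qquad\text{and}\qquad |C_{j+256p}|<|C_j|/2, \tag{1}$$

the latter whenever $C_{j+256p}$ exists, because $256p\,|C_{j+256p}|\le N_j$. Hence at most $256p\lceil\log\ell\rceil$ steep coalitions have size less than $\ell$. Keep them under item 2.

Let $K=1024p(p+1)$. Divide the steep coalitions of size at least $\ell$ into *batches* of $2K$ consecutive coalitions. Keep the fewer than $2K$ leftover coalitions under item 1.

For a batch $B$, let $y_B\ge\ell$ be the size of its $K$-th coalition. By (1), its last coalition has size less than $2^{-4(p+1)}y_B$. Since $128p\cdot2^{-4(p+1)}\le1$, the first inequality of (1) shows that

$$\text{all batches after }B\text{ together contain at most }y_B\text{ agents.} \tag{2}$$

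**Claim 1.** *Each batch $B$, with $y=y_B$, contains at least $512p$ coalitions, called hosts, that can be split as $C_j=X_j\mathbin{\dot\cup}R_j$ so that the following hold for $X_B=\bigcup_jX_j$.*

- *(a) Each $R_j$ is IR, and $y\le|X_j|\le2y$.*
- *(b) Each agent of $X_B$ has neighbors in at most $3p$ of the sets $R_j$.*
- *(c) Each agent of $X_B$ has at most $32py$ neighbors in $X_B$.*
- *(d) For each host $C_j$, at most $32py$ agents of $X_B$ have a neighbor in $R_j$.*

*Proof.* Consider one of the first $K$ coalitions $C_j$ of the batch. Go through its units by non-decreasing layer, and dismantle each by repeated use of Lemma 1. Stop as soon as at least $y$ agents have been removed, and let $X_j$ be the removed set. Since $\ell\le y$, property (a) holds.

Let $\lambda_j$ be the layer of the last unit touched. Agents of $X_j$ have layer at most $\lambda_j$, and agents of $R_j$ have layer at least $\lambda_j$. Choose $1024p$ of the $K$ coalitions with the same value $\lambda_j$, and let $X^0$ be the union of their sets $X_j$. By Lemma 2, an agent of $X^0$ has neighbors in at most $2p+1\le3p$ of their sets $R_j$, where the extra one accounts for the agent's own unit. This gives (b).

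We have $|X^0|\le2048py$. Therefore at most $128p$ agents have more than $32py$ neighbors in $G[X^0]$. By (b), at most $192p$ of the sets $R_j$ are adjacent to more than $32py$ agents of $X^0$. Discard the coalitions containing these agents or sets. At least $704p$ coalitions remain, and they satisfy (c) and (d). ◀

**Groups.** We distribute the batches among $4p$ initially empty *groups*, from the last batch to the first. By (2), there are at most $p(|X_B|+y_B)\le2p|X_B|$ edges between $X_B$ and the batches already distributed. Put $B$ into a group that receives at most $|X_B|/2$ of these edges. Then

$$\text{at least half of }X_B\text{ has no neighbor in the later batches of the group of }B. \tag{3}$$

**Rearranging a group.** Fix a group, and list its batches in their original order as $B_1,\dots,B_m$. If $m\le p+1$, keep all its coalitions under item 1. Otherwise we permute the agents of the group in $p+1$ rounds.

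Regard the original place of each agent as a *seat*, which has that agent's layer. Before round $r$, call the coalitions of $B_r,\dots,B_m$ *active*. We maintain that all coalitions are IR, and also the following invariant.

> In an active coalition, every seat of layer at least $r$ holds its original agent, called a *resident*. Every other seat holds a *guest*, who has no neighbor in any active coalition.

The invariant is trivial for $r=1$. It implies that the active coalitions are IR, since they consist of whole units and isolated agents.

In round $r$, write $y=y_{B_r}$. Let $X$ be the set of current occupants of the seats of $X_{B_r}$, so that $N:=|X|\ge512py$. Let $Z$ be the set of residents of layer exactly $r$ in $B_{r+1},\dots,B_m$. By (2), $|Z|\le y$.

At least half of $X$ has no neighbor among the current occupants of $B_{r+1},\dots,B_m$. Indeed, this held originally by (3), and replacing agents by guests creates no edges between active agents. Since $N/(2(p+1))\ge y$, this half contains an independent set $J$ with $|J|=|Z|$. Move $J$ into the seats of $Z$. The members of $J$ have no neighbors in $B_{r+1},\dots,B_m$, and neither do the earlier guests there. This establishes the invariant for $r+1$.

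It remains to seat the $N$ agents of $Y=(X\setminus J)\cup Z$ in the hosts of $B_r$. Let $R'_j$ be the set of current occupants of the seats of $R_j$. It consists of components of $G[R_j]$ and of guests, so it is IR by (a). Host $j$ must receive $|X_j|$ agents, and we let it bar every agent with a neighbor in $R'_j$. We check the hypotheses of Lemma 3 for $G[Y]$, noting that $N/8\ge64py$.

- Each prescribed size is at most $2y\le N/(64p)$.
- A guest in $Y$ has degree zero and is barred nowhere.
- A resident in $X\setminus J$ has degree at most $32py+|Z|\le N/8$ by (c), and is barred from at most $3p$ hosts by (b).
- An agent of $Z$ has layer $r$, and all residents have layer at least $r$. By Lemma 2, the active neighbors of this agent lie in their own unit and at most $2p$ others. Each unit meets $Y$ in at most $2y$ agents. The agent thus has degree at most $6py$ and is barred from at most $2p$ hosts.
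- Each host bars at most $32py+|Z|\le N/8$ agents, by (d).

Lemma 3 gives each host an independent set of the required size with no neighbor in $R'_j$. Hence the hosts are IR again, and the round is complete.

After round $p+1$, every seat in $B_{p+2},\dots,B_m$ holds a guest. These batches together form one block. The $2K(p+1)$ coalitions of the first $p+1$ batches go under item 1.

In total, item 1 contains at most $32p+2K+4p\cdot2K(p+1)=O(p^4)$ coalitions, and there are at most $132p+1$ blocks. ∎

### 3.3 The Algorithm

**Theorem 2.** *Given upper bounds $p\ge1$ on the pathwidth of $G$ and $\ell\ge2$ on the length of circles, IR-FO-SCC can be solved in time $n^{O(p^4)}\cdot\ell^{O(p\log\ell)}$.*

*Proof.* We may assume $p,\ell\le n$. Let $\alpha=O(p^4)$, $\beta=O(p\log\ell)$, and $\gamma=O(p)$ be the three bounds of Theorem 1. A *profile* lists the sizes of $\alpha$ coalitions, of $\beta$ coalitions smaller than $\ell$, and of $\gamma$ blocks. We call all of these *parts* and allow them to be empty. There are at most $(n+1)^{\alpha+\gamma}\ell^\beta$ profiles. We apply two tests.

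First, we find the profiles that are *realized* by a partition of the agents into IR coalitions and independent blocks. Compute a path decomposition of width at most $p$ in time $2^{O(p^3)}n$ [14], and traverse it, introducing or forgetting one agent at a time. As in [1], a state stores:

- the current size of every part;
- the part of each agent in the bag;
- whether that agent has met a friend in their part, an enemy but no friend, or neither.

We discard a state if it puts adjacent agents into one block, exceeds an allowed size, or forgets an agent who has met an enemy but no friend. There are at most $(3(\alpha+\beta+\gamma))^{p+1}$ states per bag and profile.

Second, we test whether a profile *fits* the size bounds. Scan the indices $j=1,\dots,k$. Index $j$ either receives an unused non-empty coalition of the profile with size in $[\mathrm{lb}(j),\mathrm{ub}(j)]$, or takes a number of agents in this interval from one block. At the end, all non-empty coalitions must be used and all blocks exhausted. It suffices to store the set of used coalitions and the number of agents taken from each block. This gives at most $2^{\alpha+\beta}(n+1)^\gamma$ states per index.

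We accept if some profile is realized and fits. Such a profile yields a solution, because subsets of blocks are IR. Conversely, every solution yields such a profile by Theorem 1. The state counts give the running time. ∎

**Corollary 1.** *On graphs of pathwidth at most $p$, the following problems can be solved in time $n^{O(p^4)}$, for any number of coalitions or colors:*

- *(a) IR-FO-SCC when the one-sided friendships form no directed cycle, in particular when friendships are mutual;*
- *(b) the enemy-oriented version of IR-FO-SCC, and hence capacitated coloring.*

*Proof.* In (a), no circle has more than two agents. In (b), delete all friendships. In both cases, apply Theorem 2 with $\ell=2$. ∎

## 4 Long Circles of Friends

We next show that the dependence on $\ell$ in Theorem 2 can be improved by at most a $\log\log\ell$ factor in the exponent, assuming ETH.

**Theorem 3.** *Consider IR-FO-FSC on games of pathwidth at most $5$ in which every agent has at most two friends and at most two enemies.*

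- *(a) The problem is W[1]-hard with respect to $k$.*
- *(b) Under ETH, it cannot be solved in time $n^{o(\log n/\log\log n)}$, and hence not in time $n^{O(1)}\cdot\ell^{o(\log\ell/\log\log\ell)}$.*

We reduce from the following *packing problem*. There are $k$ bins, and items with positive integer weights of total $W$. Each item comes with a pair of distinct bins in which it is allowed. Each bin $i$ has a non-negative integer target $b_i$, with $\sum_ib_i=W$. We ask whether the items can be packed so that every target is met exactly. Let $\mu$ denote the number of distinct pairs that occur. We may assume that every bin belongs to one of them.

### 4.1 From Packing to Coalitions

For each pair of bins, we build a gadget that the two corresponding coalitions must share. An agent cannot be made hostile to all the other coalitions, since agents have few enemies. Instead, the size of the gadget determines which coalitions take it.

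**Lemma 4.** *A packing instance can be transformed into an equivalent instance of IR-FO-FSC with $k$ coalitions and $n\le7^\mu(3W+1)$ agents that meets the restrictions of Theorem 3. The transformation takes time polynomial in $n$.*

*Proof.* Let $e_1,\dots,e_\mu$ be the pairs. Let $S_1\le3W$ be the sum of $w+2$ over all items, where $w$ is the item's weight. Define

$$a_h=3(S_h+1),\qquad S_{h+1}=S_h+2a_h .$$

For each $h\in[\mu]$, create a *necklace*. This is a cyclic sequence of *links*, and each link consists of two sequences of agents, called *strands*. The first link has two strands of $a_h$ agents each, called *anchors*. Each item with pair $e_h$ and weight $w$ contributes a further link, with a *long* strand of $w+1$ agents and a *short* strand of one agent.

The last agent of a strand has two friends, namely the first agents of both strands of the next link. Every other agent has one friend, their successor on the strand. The enemies of an agent $v$ are the agents who name $v$ as a friend. If $v$ lies on an anchor, the agent two places earlier on that anchor, if there is one, is also an enemy of $v$.

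Friends and enemies are disjoint, and each agent has at most two of each. Coalition $i$ is required to have size

$$s_i=b_i+\#\{\text{items allowed in bin }i\}+\sum_{h:\,i\in e_h}a_h .$$

These sizes sum to $n=S_{\mu+1}=7^\mu(S_1+1)-1$.

To bound the pathwidth, treat the necklaces one after another, and keep the first agents of the two anchors in every bag of their necklace. Sweep through each link one strand at a time, holding at most three consecutive agents of that strand and one end of the other strand. Between two links, hold the two last agents of one and the two first agents of the next. Each bag has at most six agents.

Suppose that a packing exists. In necklace $h$, give one anchor to each coalition of $e_h$. Give the long strand of each item to the coalition of its bin, and the short strand to the other coalition of its pair. All sizes are correct, and every agent has a friend in their coalition.

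Conversely, let $\pi$ be a solution. We show by downward induction on $h$ that each coalition of $e_h$ consists, within necklace $h$, of exactly one whole strand from every link.

Let $i\in e_h$. By the induction hypothesis and the definition of $s_i$, at least $a_h$ members of $\pi_i$ lie outside the anchors of necklaces $h+1,\dots,\mu$. Only $S_h$ agents lie outside the anchors of necklaces $h,\dots,\mu$. Hence $\pi_i$ has at least $a_h-S_h>2a_h/3$ members on the anchors of necklace $h$.

Cut these two anchors into $2a_h/3$ triples of consecutive agents. Some triple contains two members of $\pi_i$. The later one has an enemy in $\pi_i$, and therefore a friend in $\pi_i$. That friend in turn has an enemy in $\pi_i$, namely the agent who named them, and so also has a friend in $\pi_i$. Continuing in this way, we obtain an infinite friendship walk inside $\pi_i$. It covers a whole strand of every link. The same holds for the other coalition of $e_h$. As the two coalitions are disjoint, the induction step follows.

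Pack each item into the bin whose coalition contains its long strand. By the definition of $s_i$, bin $i$ receives weight exactly $b_i$. ∎

### 4.2 Packing with Few Pairs

The size of the game is exponential in $\mu$, so we need hard packing instances with few pairs. In Positive 1-in-3-SAT, each clause consists of three variables, exactly one of which must be true. Under ETH, instances with $m$ clauses cannot be decided in time $2^{o(m)}$. This follows from the sparsification lemma [15] and the standard linear-size reduction from 3-SAT [16].

**Lemma 5.** *An instance of Positive 1-in-3-SAT with $m$ clauses can be transformed in polynomial time into an equivalent packing instance, with weights written in binary, in which both $\mu$ and $\log W$ are $O(\sqrt{m\log m})$.*

*Proof.* Choose $t$ with $2^t=\Theta(\sqrt{m\log m})$. The bins are the elements of $\{0,1\}^t\times\{0,1\}$, together with one *spare* bin. Give each clause a *home* $x\in\{0,1\}^t$, using each home at most $\lceil m/2^t\rceil$ times. For each occurrence of a variable in the clause, create a Boolean *copy* located in bin $(x,0)$.

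**Equations.** Order the occurrences of each variable. For every two consecutive occurrences, with homes $x$ and $x'$, choose a word $z\in\{0,1\}^t$. Let $v_0=x,v_1,\dots,v_{2t}=x'$ be the consecutive length-$t$ substrings of $xzx'$. Join the two occurrences by a path with $2t$ edges, whose $i$-th inner vertex is a new copy located in bin $(v_i,i\bmod2)$.

For each edge of such a path, require its two copies to sum to one. For each clause, require its three occurrences to sum to one. The paths have even length, so this system is solvable exactly when the formula is.

**Choosing the words.** Each home is the start of at most $b=3\lceil m/2^t\rceil$ paths, and the end of at most $b$ paths. Let $L_{i,v}$ count the paths with $v_i=v$. Suppose first that the words $z$ are independent and uniformly random.

For $i\le t$, at most $2^ib$ paths start at a home compatible with $v_i=v$, and each attains this value with probability $2^{-i}$. The case $i\ge t$ is symmetric. Thus $\mathbb E[L_{i,v}]\le b$, and independence gives

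$$\mathbb E\Big[\sum_{i,v}2^{L_{i,v}}\Big]\le(2t+1)\,2^te^b .$$

Now fix the words one at a time, without increasing the conditional expectation. Each term of this expectation is an explicit product, so this takes polynomial time. We obtain $L_{i,v}=O(b+t)$ for all $i$ and $v$. Hence every bin holds $O(t(b+t))=O(\sqrt{m\log m})$ copies.

**Items.** An equation *touches* the bins of its copies. A copy occurs in at most three equations, and an equation touches at most two bins. We can therefore greedily assign non-negative integers $c(e)=O(\sqrt{m\log m})$ to the equations $e$ so that equations touching a common bin receive different numbers. Create the following items.

- For each copy $u$, an item of weight $\sum_{e\ni u}4^{c(e)}$, allowed in the bin of $u$ and in the spare bin.
- For each edge equation $e$, an item of weight $4^{c(e)}$, allowed in the two bins that $e$ touches. These bins differ in their last coordinate.

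The target of a non-spare bin is the sum of $4^{c(e)}$ over the equations touching it. The target of the spare bin is the remaining weight. It is non-negative, since the items of the copies alone weigh at least as much as the other targets together.

Regard a copy as true if its item is packed into the copy's own bin. In a non-spare bin, each base-four digit receives at most three contributions, so there are no carries. The target is therefore met exactly when every equation touching the bin receives one contribution there.

For a clause, this says that exactly one occurrence is true. For an edge, it says that the edge's item lies in the bin of an endpoint if and only if that endpoint is false. This is possible precisely when exactly one endpoint is false. Hence the instances are equivalent.

Each non-spare bin is paired only with the spare bin and with at most four bins obtained by shifting its word. Thus $\mu=O(2^t)$. The bound on $W$ follows from the bound on $c(e)$. ∎

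*Proof of Theorem 3.* Hanaka *et al.* [11, Theorem 3] prove that the packing problem with unary weights and equal targets is W[1]-hard with respect to $k$. Since $\mu\le\binom k2$, Lemma 4 is a parameterized reduction. This proves (a).

For (b), Lemmas 4 and 5 turn a formula with $m$ clauses into an equivalent game with $\log n=O(\sqrt{m\log m})$. An algorithm running in time $n^{o(\log n/\log\log n)}$ would decide the formula in time $2^{o(m)}$. The second assertion follows from $\ell\le n$. ∎

It is the friendships that make these games hard. Deleting the four friendship arcs that enter the anchors of each necklace changes neither the enmities nor $G$. It does make the friendship graph acyclic, so Corollary 1 applies to the resulting instances.

Finally, the two bounds locate the circle length at which polynomial time is lost.

**Corollary 2.** *Fix $p\ge1$ and $c,\varepsilon>0$. On games of pathwidth at most $p$ whose circles have length at most $2^{c\sqrt{\log n}}$, IR-FO-SCC is solvable in polynomial time. Under ETH, IR-FO-FSC is not solvable in polynomial time on games of pathwidth at most $6$ whose circles have length at most $2^{(\log n)^{1/2+\varepsilon}}$.*

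*Proof.* The first statement follows from Theorem 2. For the second, we may assume $\varepsilon\le1/4$ and that $m$ is large. Take the game from the proof of Theorem 3(b), with $n_0=2^{O(\sqrt{m\log m})}$ agents.

Add an agent $z$ who has no friends and regards every old agent as an enemy. Add $M=2^{\lceil m^{1-\varepsilon}\rceil}>n_0$ pairs of mutual enemies, all of whom have $z$ as their only friend. Finally, add a coalition of size $2M+1$.

In any solution, the new coalition omits only $n_0$ agents, so it contains a whole pair. It therefore contains $z$, and hence no old agent. So it must equal the set of new agents, which is IR. The answer is thus unchanged.

The pathwidth is at most $6$, as $z$ can be added to every bag. No new agent lies on a circle, so every circle has at most $n_0$ agents. Since $(\log n)^{1/2+\varepsilon}\ge m^{1/2+\varepsilon/4}\ge\log n_0$, the bound on circles holds. As $n=2^{o(m)}$, a polynomial algorithm would contradict ETH. ∎

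## 5 Conclusion

On graphs of bounded pathwidth, arbitrary size bounds can be handled in polynomial time as long as circles of friends are short. Under ETH, once the pathwidth bound is at least six, polynomial time is lost at circle length $2^{(\log n)^{1/2+o(1)}}$. Mutual friendship helps because it keeps circles short, and symmetry of the enmities is not needed.

Two quantitative gaps remain. We do not know whether the exponent $O(p^4)$ can be made linear, and our bounds in terms of $\ell$ differ by a factor of $\log\log\ell$ in the exponent. Our reduction also relies on agents who can choose between two friends. It would be interesting to know whether long circles still cause hardness on bounded pathwidth when every agent has at most one friend.
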